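# Limits of rounding-free graph compression via optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Jaakkola compress a graph by transporting a prior on its $n$ vertices to a distribution on $k$ of them, and give conditions under which a convex relaxation is exact. We show that on undirected graphs this relaxation is never exact when $k<n$ and the prior has full support. We then bound what any replacement can achieve without rounding. Our model covers all continuous maps of the prior, and the solution sets of convex programs whose objective varies continuously with it. Every output must use at most $K$ vertices. For $K<2k$ the worst-case approximation ratio is unbounded. For fixed $k$ and $K\ge 2k$ it is $n^{1/(\lfloor K/k\rfloor-1)}$, up to a factor $O(\log n)$. For the unregularized objective, any fixed ratio in $(1,2)$ needs $k\log^{2-o(1)}(n/k)$ vertices in the worst case, and $O(k\log^6 n)$ suffice. If continuity in the edge costs is also required, no finite ratio is possible on the complete graph unless $K=n$. The lower bounds are unconditional, and the upper bounds are existence results.

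## 1 Introduction

A compressed graph is useful only if it keeps the vertices that matter for the task at hand. Garg and Jaakkola [1] express this through optimal transport. A prior records the importance of the vertices, edge costs record how hard it is to move mass, and the compressed graph is spanned by the support of a nearby $k$-sparse distribution. Following [2], they relax the sparsity constraint and characterize when the relaxation recovers the optimal support. They also suggest learning the costs. An exact relaxation would be attractive for such learning, since a convex program with a unique solution responds continuously to its parameters. Related convex operators have been developed for sparse transport plans [4] and top-$k$ selection [5].

Little is known about the limits of this approach. The closest study [3] proves hardness of a mutual information objective and shows that transport cost need not track it. It does not analyze the relaxation. Without regularization the problem is metric $k$-median, which has constant-factor polynomial-time algorithms [6, 7], but their outputs jump as the prior varies. Lipschitz algorithms in the sense of [8] make the *law* of a random output stable, which allows the average output to be dense.

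We ask how good a sparse output can be when it must vary continuously with the prior. We place no limit on the size of the program or on computation, and we allow $K\ge k$ output vertices. For fixed $k$ the answer is a staircase. The best ratio is polynomial in $n$ once $K\ge2k$, and its exponent drops exactly when $K$ reaches a multiple of $k$. We know of no earlier bound on this trade-off in terms of the size of the graph.

Two difficulties arise. First, a lower bound must force extra vertices in $k$ parts of the graph at once, while keeping the optimal cost small. We do this with one fixed point on a product of cubes. Topological arguments have similar roles in nonlinear approximation [9], replicable learning [10] and tree covers [11]. Second, an upper bound must pass between distance scales without doubling the support. We split the graph into nearly ultrametric classes, as in [12, 13], and let the classes change scale in turn.

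**Our contributions.** We (1) show that the relaxation of [1] is never exact for full-support priors and $k<n$ (section 2), (2) determine the best worst-case ratio of rounding-free compression for all fixed $k$ and $K$, up to a logarithmic factor (sections 3.1 and 3.2), (3) show that a polylogarithmic factor more vertices is necessary and sufficient for a constant ratio (section 3.3), and (4) prove much stronger limits on complete graphs when the edge costs vary (section 4). Proofs are in the supplementary material.

## 2 Optimal transport and convex schemes

Let $G=(V,E)$ be a connected undirected graph with positive edge costs $c$ and shortest path metric $d$. Let $\Delta(V)$ be the probability simplex. The *atoms* of a distribution are the vertices in its support. A *plan* from $\rho_0$ to $\rho_1$ is a nonnegative matrix $\pi$ with these marginals, and its cost is $\sum_{u,v}\pi(u,v)d(u,v)$. The least cost $W(\rho_0,\rho_1)$ equals the minimum cost of a flow from $\rho_0$ to $\rho_1$. (The undirected incidence matrix is printed without signs in [1]. Like [3], we use the signed matrix, so that flows conserve mass.)

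For $\lambda\ge0$, the compression problem is
$$
\mathrm{OPT}_\lambda(\rho_0)=\min_{\rho_1\in\Delta(V),\ \|\rho_1\|_0\le k}\mathcal L_\lambda(\rho_0,\rho_1),\qquad \mathcal L_\lambda(\rho_0,\rho_1)=W(\rho_0,\rho_1)+\frac\lambda2\|\rho_1\|^2. \tag{1}
$$
In particular, $\mathrm{OPT}_0(\rho_0)=\min_{|S|\le k}\sum_v\rho_0(v)d(v,S)$. The Boolean relaxation solved by Algorithm 2 of [1] has the primal form
$$
\min_{\epsilon\in[0,1]^V,\ \epsilon^\top\mathbf 1\le k}\ \ \min_{\rho_1\in\Delta(V)}\ W(\rho_0,\rho_1)+\frac\lambda2\sum_v\frac{\rho_1(v)^2}{\epsilon(v)}, \tag{2}
$$
where $0/0=0$ and $a/0=\infty$ for $a>0$.

**Theorem 1.** *Let $\lambda>0$ and $k<|V|$, and let $\rho_0$ have full support. In every minimizer of (2), both $\rho_1$ and $\epsilon$ have full support. Hence $\epsilon$ is never Boolean. If moreover $\max_v\rho_0(v)\le1/k$, the unique minimizer is $\rho_1=\rho_0$, $\epsilon=k\rho_0$, whatever the costs.*

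The theorem concerns exact minimizers, so it does not contradict the experiments in [1], which round after 25 iterations. To see whether another relaxation could do better, we use the following model.

A **convex scheme** for $(G,c)$ assigns to each full-support prior $\rho_0$ a nonempty convex set $\Phi(\rho_0)\subseteq\Delta(V)$, and has a closed graph over these priors. It has **width** $K$ and **ratio** $\alpha$ if, for every such prior and every $\nu\in\Phi(\rho_0)$,
$$
\|\nu\|_0\le K\qquad\text{and}\qquad\mathcal L_\lambda(\rho_0,\nu)\le\alpha\,\mathrm{OPT}_\lambda(\rho_0).
$$

Every continuous map is a convex scheme. So is the solution set of any program $\min_{y\in Y} f(y;\rho_0)+R(y)$ whose output is linear in $y$. Here $Y$ is compact and convex, of any finite dimension, $f$ is jointly continuous and convex in $y$, and $R$ is closed, proper and convex on $Y$. This includes (2), and (2) with any other closed convex penalty.

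The guarantees are required of *all* optimal solutions, as they are whenever the optimum is unique. Discontinuous rounding or tie-breaking lies outside the model.

For $n>k$, let $\alpha^*_\lambda(n,k,K)$ be the supremum, over all $(G,c)$ with at most $n$ vertices, of the infimum ratio of a convex scheme of width $K$.

## 3 Graph compression without rounding

In sections 3.1 and 3.2 we write
$$
K=(D+1)k+j,\qquad D\ge0,\quad 0\le j<k .
$$

### 3.1 A fixed point obstruction

**Theorem 2.** *Let $\lambda\ge0$.*

*(a) If $D=0$ and $n\ge2k$, then $\alpha^*_\lambda(n,k,K)=\infty$.*

*(b) If $D\ge1$ and $n\ge12^Dk$, then*
$$
\alpha^*_\lambda(n,k,K)\ \ge\ \frac{k-j}{192(D+1)k}\Big(\frac nk\Big)^{1/D}.
$$

*(c) If $\alpha^*_\lambda(n,k,K)\le\alpha$ for some $\alpha\ge1$, then $K\ge k\ln(n/k)\big/\big(2\ln(204\alpha)\big)$.*

Part (a) already rules out a convex scheme that is exact on all inputs. The hard graph for (b) consists of $k$ distant copies of a discrete $D$-sphere. We find a prior such that, on each sphere, the output either has barycenter zero or points away from the prior. The first alternative takes $D+2$ atoms, so it cannot occur on every sphere.

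### 3.2 A matching continuous map

For $t>0$, the *$t$-components* of a set $X\subseteq V$ are the components of the graph on $X$ that joins points at distance at most $t$. Fix integers $D\ge1$ and $0\le p<k$, and put
$$
\beta=128\ln(en)\,\big(n/(p+1)\big)^{1/D}.
$$
As we show in the supplement, the metric Ramsey theorem [12] gives a partition $V=V_0\cup\dots\cup V_D$ such that
$$
|V_0|\le p,\quad\text{and every $t$-component of $V_i$ has diameter at most $\beta t$ for all } i\ge1,\ t>0. \tag{3}
$$

For $\ell\in\mathbb Z$, the *cells of level $\ell$* are the $2^{\ell/D}$-components of the class $V_i$ with $1\le i\le D$ and $i\equiv\ell\pmod D$. Cells of different levels count as distinct. A cell $A$ has a level $\ell_A$, a scale $t_A=2^{\ell_A/D}$ and a fixed representative $a_A\in A$. We write
$$
B\prec A\quad\text{if}\quad\ell_B\le\ell_A-D-1\ \text{ and }\ d(A,B)\le t_A .
$$
Algorithm 1 activates a cell when it is heavy and no nearby cell more than $D$ levels below it is heavy. The radii in step 3 are those of Mettu and Plaxton [14].

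> **Algorithm 1.** Continuous compression of a prior $\rho_0$.
>
> 1. Let $\omega=\min_{S\subseteq V,\,|S|\le k}\sum_{v\notin V_0}\rho_0(v)d(v,S)$. If $\omega=0$, move no mass and stop. Otherwise set $z=4\omega/(p+1)$.
> 2. For each cell $A$, set $w(A)=t_A\,\rho_0(A)$ and
> $$\phi_A=\min\Big\{\big(w(A)-z\big)_+,\ \big(z-\sup_{B\prec A}w(B)\big)_+\Big\}.$$
> 3. For each $i\ge1$ and $v\in V_i$ with $\rho_0(v)>0$, let $r_v$ solve $\sum_{u\in V_i}\rho_0(u)\,(r_v-d(u,v))_+=z$.
> 4. Leave the mass on $V_0$ in place. Split the mass of every other vertex $v$ among the representatives $a_A$, in proportion to $\phi_A\cdot\big(16\beta Dr_v-d(v,a_A)\big)_+$.

For $\lambda>0$ we follow this with a linear program that spreads large atoms.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $\lambda\ge0$, $D\ge1$ and $n>k$,*
$$
\alpha^*_\lambda(n,k,K)\ \le\ C\,D^2\,\frac{k}{j+1}\Big(\frac n{j+1}\Big)^{1/D}\log n .
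$$
*The bound is attained by a continuous map on all of $\Delta(V)$.*

For fixed $k$ and $K\ge2k$, Theorems 2 and 3 give
$$
\Omega\big(n^{1/(\lfloor K/k\rfloor-1)}\big)\ \le\ \alpha^*_\lambda(n,k,K)\ \le\ O\big(n^{1/(\lfloor K/k\rfloor-1)}\log n\big).
$$
Thus $3k-1$ vertices give essentially the same ratio as $2k$, namely $n$, and one more vertex brings it down to $\sqrt n$. If instead $K/k>2$ is a fixed non-integer, the ratio is $(n/k)^{1/D}$ up to $O(\log n)$, uniformly in $k$.

We make no claim about running time. A continuous map $\Phi$ is the solution of the strongly convex program $\min_\nu\|\nu-\Phi(\rho_0)\|^2$, but we do not claim that a relaxation as simple as (2) attains these bounds.

### 3.3 Nearly optimal compression

The priors form a space of dimension $n-1$. Nevertheless, a polylogarithmic factor in the width removes almost all of the loss.

**Theorem 4.** *Let $0<\delta\le1$. Every graph with $n>k$ vertices has a continuous scheme of width $O(\delta^{-1}k\log^6n)$ with ratio $1+\delta$ for $\lambda=0$. For each $\lambda>0$ it has one of the same order of width with ratio $3+2\delta$.*

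The proof refines Algorithm 1 by a continuous version of sample-and-prune [15]. Extrapolating the staircase suggests that width $O(k\log(n/k))$ might suffice. For ratios below 2 this is false.

**Theorem 5.** *For every $\alpha<2$ there is $c_\alpha>0$ with the following property. If $\lambda\ge0$, $n/k$ is large enough in terms of $\alpha$, and $\alpha^*_\lambda(n,k,K)\le\alpha$, then*
$$
K\ \ge\ c_\alpha\,k\,\frac{\log^2(n/k)}{(\log\log(n/k))^6}.
$$

The construction uses the birthday paradox, as do simultaneous-message protocols for equality [16]. A similar square-root saving appears in small triangulations of projective space [17]. We have not determined the exact power of the logarithm between Theorems 4 and 5.

## 4 Learning the edge costs

So far a scheme could depend on the costs in any way. If the costs are learned, one also wants continuity in $c$. We therefore consider schemes with nonempty convex values and closed graph whose input includes $c\in(0,\infty)^E$. The width and ratio must now hold for all inputs.

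**Theorem 6.** *Let $G$ be the complete graph on $n$ vertices, and let $k\ge1$ and $\lambda\ge0$.*

*(a) A convex scheme with input $(\rho_0,c)$ and finite ratio has width at least $n$.*

*(b) Fix $\rho_0$ to be the degree distribution, which here is uniform. A convex scheme with input $c$ and width $K\le n$ has ratio at least $(n-K)/(2K)$. For $k=1$, a scheme that ignores $c$ has ratio $1+n/K$.*

By (a), joint continuity in the prior and the costs allows no compression at all on complete graphs. Part (b) uses the same prior as the experiments in [1]. For $k=1$ and $K\le n/2$, it shows that reading the costs improves the worst-case ratio by only a constant factor.

## A Supplementary Material

We use two elementary facts throughout. First, $W(\rho,\nu)\ge|\langle f,\rho-\nu\rangle|$ for every 1-Lipschitz $f$. Second, multiplying all costs by $\Gamma$ has the same effect on ratios as dividing $\lambda$ by $\Gamma$. In Theorems 2 and 5 we may therefore take $\lambda$ as small as we like.

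### Proof of Theorem 1

We first check the form (2). Fix $\epsilon\neq0$ and write $W=\max_t t^\top(\rho_1-\rho_0)$ over 1-Lipschitz $t$. Introduce a multiplier $\zeta$ for the constraint $\rho_1^\top\mathbf 1=1$, and minimize over $\rho_1\ge0$. By convex duality, the inner minimum in (2) equals
$$
\max_{t,\zeta}\ -\frac1{2\lambda}\sum_{v:\,t(v)\le-\zeta}\epsilon(v)(t(v)+\zeta)^2-t^\top\rho_0-\zeta .
$$
This is the objective in Theorem 5 and Algorithm 2 of [1]. For $\epsilon=0$ both values are infinite.

Let $(\epsilon,\rho_1)$ be a minimizer with $\rho_1(v)=0$. An optimal plan sends positive mass from $v$ to some $s\ne v$. For small $\theta>0$, keep an amount $\theta\rho_1(s)$ of that mass at $v$. Replace $\epsilon(s)$ by $(1-\theta)\epsilon(s)$, and replace $\epsilon(v)$ by $\max\{\epsilon(v),\theta\epsilon(s)\}$. The new point is feasible.

The penalty at $s$ is multiplied by $1-\theta$. The new penalty at $v$ is at most $\theta$ times the old penalty at $s$. The transport cost strictly decreases, a contradiction. So $\rho_1$ has full support, and so does $\epsilon$, because the objective is finite.

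By Cauchy–Schwarz, $\sum_v\rho_1(v)^2/\epsilon(v)\ge1/k$, with equality only if $\epsilon=k\rho_1$. The objective is therefore at least $\lambda/(2k)$, with equality exactly when $\rho_1=\rho_0$ and $\epsilon=k\rho_0$. This point is feasible if $\max_v\rho_0(v)\le1/k$. ∎

### Proof of Theorem 2

**Lemma 1.** *Let $X\subseteq\mathbb R^M$ be nonempty, compact and convex. Let $F$ map $X$ to nonempty convex subsets of $\Delta(V)$ and have closed graph. Let $b:\mathbb R^V\to\mathbb R^M$ be linear. Then there are $x\in X$ and $\nu\in F(x)$ such that $x$ minimizes $\langle\cdot\,,b(\nu)\rangle$ over $X$.*

*Proof.* Apply Kakutani's theorem on $X\times\Delta(V)$ to the map $(x,\nu)\mapsto\arg\min_{x'\in X}\langle x',b(\nu)\rangle\times F(x)$. ∎

Fix integers $q\ge0$ and $m\ge1$ with $k\le K<(q+2)k$, and put
$$
\kappa=\frac{(q+2)k-K}{q+1}\in(0,k].
$$
Assume $\lambda\le1$. We construct a graph on which every scheme $\Phi$ of width $K$ has ratio at least
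$$
\kappa m/(8k). \tag{4}
$$

*The graph.* Let $U=\{u\in\mathbb Z^{q+1}:\|u\|_\infty=m\}$, and take the complete graph on $V=[k]\times U$. Within a block $\{i\}\times U$ the cost is the $\ell_\infty$ distance. Between blocks it is $2km^2$. These costs form a metric. We have $|U|=2$ for $q=0$, and $|U|\le2(q+1)(2m+1)^q\le(12m)^q$ for $q\ge1$.

*The priors.* For $y\in\mathbb R^{q+1}$ with $\|y\|_\infty=m$, round each coordinate independently and without bias to an adjacent integer, and call the resulting law $\iota(y)$. It is continuous in $y$ and has mean $y$. Its support lies in $U$ and has diameter at most 1. For $x\in[-1,1]^{q+1}$ define the measure
$$
\sigma(x)=\|x\|_\infty\,\iota\big(mx/\|x\|_\infty\big)+\tfrac1m\,\mathrm{Unif}(U),
$$
where the first term is zero at $x=0$. This measure is continuous in $x$, has full support, and satisfies $\sum_u\sigma(x)(u)\,u=mx$. It can be moved to a single vertex at cost at most $1+2=3$.

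For $x=(x_1,\dots,x_k)\in X=[-1,1]^{(q+1)k}$, let $\rho(x)$ equal $\sigma(x_i)/Z$ on block $i$. Here $Z=Z(x)\le2k$ is the normalizing constant. Then
$$
\mathrm{OPT}_\lambda(\rho(x))\le3k/Z+1/2\le4k/Z. \tag{5}
$$

*The fixed point.* Choose vectors $\tilde u\in\mathbb R^{q+1}$, for $u\in U$, with $\|\tilde u-u\|_\infty\le1/(4k)$ and with any $q+1$ of them linearly independent. Put $b_i(\nu)=\sum_u\nu(i,u)\,\tilde u$. Lemma 1 gives $x\in X$ and $\nu\in\Phi(\rho(x))$ such that $x$ minimizes $\sum_i\langle x_i,b_i(\nu)\rangle$. By (5), it suffices to show that $W(\rho(x),\nu)\ge\kappa m/(2Z)$.

If $\nu$ vanishes on some block, then mass at least $1/(mZ)$ leaves that block. This costs at least $2km/Z$, and we are done.

Otherwise let $I=\{i:b_i(\nu)\ne0\}$. Each block in $I$ has at least one atom. Each other block has at least $q+2$ atoms, by linear independence. So $|I|+(q+2)(k-|I|)\le K$, which gives $|I|\ge\kappa$. In particular $I$ is nonempty.

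For $i\in I$, pick a coordinate $l=l(i)$ with $b_i(\nu)_l\neq0$. Minimality of $x$ forces $x_{i,l}=-\operatorname{sign}b_i(\nu)_l$. Define $f(i,u)=x_{i,l}\,u_l$ for $i\in I$, and $f=0$ on the other blocks. This function is 1-Lipschitz, and
$$
\langle f,\rho(x)\rangle=\frac{|I|m}{Z},\qquad\langle f,\nu\rangle\le\sum_{i\in I}x_{i,l}\,b_i(\nu)_l+\frac1{4k}\le\frac1{2Z}.
$$
Hence $W(\rho(x),\nu)\ge|I|m/(2Z)$, which proves (4).

*The parameters.* For (a), take $q=0$ and let $m\to\infty$. For (b), take $q=D$ and $m=\lfloor(n/k)^{1/D}/12\rfloor\ge(n/k)^{1/D}/24$.

For (c), take $q=2D+1$ and $m=\lfloor16\alpha\rfloor+1\le17\alpha$. Then $\kappa\ge k/2$, so (4) exceeds $\alpha$. The graph must therefore have more than $n$ vertices, which gives $k(204\alpha)^q>n$. The claim follows from $K\ge qk/2$. ∎

### Proof of Theorem 3

We use Theorem 1.1 of [12]: *for $\varepsilon\in(0,1)$, every $N$-point metric space has a subset of size at least $N^{1-\varepsilon}$ that is equivalent to an ultrametric with distortion at most $128/\varepsilon$.*

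Put $\gamma=((p+1)/n)^{1/D}$ and $\varepsilon=\gamma/\ln(en)$, so that $128/\varepsilon=\beta$. Removing such a subset from a set of $N$ points, $1\le N\le n$, leaves at most $N\varepsilon\ln N<\gamma N$ points. We remove $V_1,\dots,V_D$ in turn, allowing empty classes. Fewer than $\gamma^Dn=p+1$ points remain, and they form $V_0$.

Each $V_i$ with $i\ge1$ carries an ultrametric between $d$ and $\beta d$. So the ends of a chain in $V_i$ with steps at most $t$ are within distance $\beta t$. This proves (3).

**Lemma 2.** *Algorithm 1 defines a plan that is continuous in $\rho_0\in\Delta(V)$. Its target has at most $(D+1)k+2p$ atoms. Its cost is at most $\alpha_0\mathrm{OPT}_0(\rho_0)$, where $\alpha_0=96\beta D^2k/(p+1)$.*

*Proof.* If $\omega=0$, then $\rho_0$ has at most $k+p$ atoms and the cost is zero. Suppose $\omega>0$, and let $S$ attain $\omega$. Call a cell $A$ *heavy* if $w(A)\ge z$, and *active* if $\phi_A>0$. An active cell $A$ has $w(A)>z$, and no heavy cell $B$ satisfies $B\prec A$.

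*The number of atoms.* Say that a cell $A$ is anchored at $s\in S$ if $d(s,A)\le t_A/2$. Distinct cells of one level are more than $t_A$ apart, so at most one cell per level is anchored at $s$. If two active cells are anchored at $s$, their levels differ by at most $D$, since otherwise they are related by $\prec$. So at most $(D+1)k$ active cells are anchored.

An active cell $A$ that is not anchored satisfies
$$
\sum_{v\in A}\rho_0(v)d(v,S)\ge w(A)/2>z/2 .
$$
Each vertex lies in at most two active cells, because three would span at least $2D\ge D+1$ levels. So fewer than $4\omega/z=p+1$ active cells are not anchored. Adding $V_0$ gives the bound on atoms.

*Step 4 is well defined.* Let $v\in V_i$, with $i\ge1$, have positive mass. Let $B_0$ be the cell containing $v$ with $r_v\le t_{B_0}<2r_v$. It contains all points of $V_i$ within distance $r_v$ of $v$, so it is heavy by step 3.

Given a heavy cell $B_h$, let $A_h$ be the cell $D$ levels higher that contains it. Then $w(A_h)\ge2z$. If $A_h$ is not active, there is a heavy cell $B_{h+1}\prec A_h$. (A positive supremum in step 2 is attained, since $w(B)\le t_B$.) The level of $B_{h+1}$ is lower than that of $B_h$. Heavy cells have scale at least $z$, so the process stops at an active cell $A$.

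Each $A_h$ has diameter at most $\beta t_{A_h}$, and $d(A_h,A_{h+1})\le t_{A_h}$. Also $t_{A_h}<4r_v2^{-h/D}$. Since $1-2^{-1/D}\ge1/(2D)$,
$$
d(v,a_A)\le(\beta+1)\sum_ht_{A_h}<8(\beta+1)Dr_v\le16\beta Dr_v .
$$
So some weight in step 4 is positive.

*The cost.* Split $V\setminus V_0$ into at most $Dk$ groups, according to the class and the nearest point of $S$. Consider a group $Q$ with center $s$ and positive mass. For each $v\in Q$ of positive mass, step 3 gives
$$
\rho_0(Q)\,r_v\le z+\sum_{u\in Q}\rho_0(u)\big(d(u,s)+d(s,v)\big).
$$
Average this over $v$ with weights $\rho_0(v)/\rho_0(Q)$, and sum over the groups:
$$
\sum_{v\notin V_0}\rho_0(v)r_v\le Dkz+2\omega\le\frac{6Dk}{p+1}\,\omega .
$$
The mass of $v$ moves at most $16\beta Dr_v$. So the cost is at most $\alpha_0\omega\le\alpha_0\mathrm{OPT}_0(\rho_0)$.

*Continuity.* The function $\omega$ is continuous. Near a prior with $\omega>0$, cells of small scale are not heavy. In the same neighborhood some fixed cell $B$ stays heavy, and $B\prec A$ for all $A$ of large enough level. So only finitely many cells can be active there.

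Each $\phi_A$ is continuous, because its supremum is over uniformly Lipschitz functions. The radius $r_v$ is continuous where $\rho_0(v)>0$. So row $v$ of the plan is continuous there, and it tends to zero as $\rho_0(v)\to0$. Finally, as $\omega\to0$ the cost tends to zero, so the plan tends to the one that moves no mass. ∎

**Lemma 3.** *Suppose a continuous map has width $K'$ and ratio $\alpha$ for $\lambda=0$. For every $\lambda>0$, the same map has ratio $\max\{\alpha,k\}$. For every integer $p\ge1$, there is also a continuous map of width $K'+p$ and ratio $\max\{2\alpha+1,\ 1+k/p\}$.*

*Proof.* Let $\nu$ be the given output, and let $\rho^*$ solve (1). The first claim follows from $\|\nu\|^2\le1\le k\|\rho^*\|^2$.

For the second claim, let $g$ interpolate $x^2$ linearly between the multiples of $1/p$. Then $x^2\le g(x)\le x^2+x/p$ on $[0,1]$. Over all plans $\pi$ from $\nu$ to any target $\mu$, minimize
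$$
\sum_{u,v}\pi(u,v)d(u,v)+\frac\lambda2\sum_vg(\mu(v)).
$$
Take the lexicographically smallest minimizer, and output its target $\mu$.

This is a linear program in which $\nu$ enters only the right-hand side. The value of such a program is continuous in the right-hand side wherever it is finite. Each successive coordinate of the lexicographic minimizer is again such a value, with the earlier values added as constraints. So $\mu$ is continuous in $\nu$.

Call $v$ *full* if $\mu(v)\ge1/p$. There are at most $p$ full vertices. A source that sends mass to another vertex is full. Otherwise keeping a little more mass in place would be strictly cheaper, as $g$ has its smallest slope on $[0,1/p]$.

Moreover, a source sends mass to at most one vertex that is not full. If there were two, the objective would be affine under small shifts between them. Both directions would then be optimal, and one would be lexicographically smaller.

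So the new atoms that are not full inject into the full atoms of $\nu$. Hence $\mu$ has at most $p$ new atoms in total.

Comparing $\mu$ with $\rho^*$ gives
$$
\begin{aligned}
\mathcal L_\lambda(\rho_0,\mu)&\le W(\rho_0,\nu)+W(\nu,\rho^*)+\frac\lambda2\Big(\|\rho^*\|^2+\frac1p\Big)\\
&\le(2\alpha+1)\,W(\rho_0,\rho^*)+\Big(1+\frac kp\Big)\frac\lambda2\|\rho^*\|^2. \qquad ∎
\end{aligned}
$$

To prove the theorem, apply both lemmas with $p=\lfloor j/3\rfloor$, using the first claim of Lemma 3 when $p=0$. The width is at most $(D+1)k+3p\le K$, and the ratio is at most $3\alpha_0$. The stated bound follows from $p+1\ge(j+1)/3$. ∎

### Proof of Theorem 4

**Lemma 4.** *Let $\pi$ be a plan from $\rho_0$ that is continuous in $\rho_0$ and has cost $R=R(\rho_0)$. For $0<\theta\le1$ there is a continuous plan from $\rho_0$ with cost at most $\mathrm{OPT}_0(\rho_0)+\theta R$, whose target has $O(\theta^{-1}k\log^5n)$ additional atoms.*

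*Proof.* If $R=0$, leave the plan unchanged. Otherwise we modify it in rounds, keeping the number $R$ fixed. The *gain* of a vertex $v$ in the current plan is
$$
\gamma_v=\frac1R\sum_{u,w}\pi(u,w)\big(d(u,w)-d(u,v)\big)_+ .
$$
To *open $v$ with weight* $y\in[0,1]$, move a fraction $y$ of each entry $\pi(u,w)$ with $d(u,w)>d(u,v)$ to the entry $(u,v)$. This increases neither the cost nor any gain. If $y=1$, it makes $\gamma_v$ zero. Set
$$
L=\lfloor\log_2n\rfloor+1,\qquad\xi=\frac\theta{3kL},\qquad\tau_i=3i\xi,\qquad s=\Big\lceil\frac{6L\ln(2n)}\xi\Big\rceil .
$$

*A small family of test sets.* We claim that for each $1\le i\le L$ there is a family $\mathcal H_i$ of at most $n^{2s}$ subsets of $V$, depending only on the graph and these parameters, with the following property. For every $R>0$ and every plan of cost at most $R$, some $H\in\mathcal H_i$ satisfies
$$
\{v:\gamma_v\ge\tau_{i-1}+2\xi\}\ \subseteq\ H\ \subseteq\ \{v:\gamma_v>\tau_{i-1}\}. \tag{6}
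$$

Draw a pair $(u,w)$ with probability $\pi(u,w)d(u,w)/R$, and a dummy outcome with the remaining probability. Then $\gamma_v$ is the mean of $(1-d(u,v)/d(u,w))_+\in[0,1]$, taken to be zero on the dummy outcome. Let $\hat\gamma_v$ be the average over $s$ independent draws, and let $H=\{v:\hat\gamma_v>\tau_{i-1}+\xi\}$. At most $n^{2s}$ sets arise in this way, and they form $\mathcal H_i$.

By the Chernoff bound, a given $v$ violates (6) with probability at most
$$
\exp\Big(-\frac{s\xi^2}{2(\tau_{i-1}+2\xi)}\Big)\le\exp\Big(-\frac{s\xi}{6L}\Big)\le\frac1{2n}.
$$
A union bound proves the claim.

*Nested candidate sets.* Put $M=2s\log_2n+2$ and $X_L=V$. Given $X_i$, color it with two colors so that no set $H\cap X_i$ with $H\in\mathcal H_i$ and more than $M$ elements is monochromatic. A random coloring fails with probability at most $n^{2s}2^{1-M}<1$, so such a coloring exists. Let $X_{i-1}$ be the smaller color class. Then $X_0=\emptyset$. None of these sets depends on $\rho_0$.

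*The rounds.* At the start of round $i=1,\dots,L$, compute
$$
y_v=\min\big\{1,\ (\gamma_v-\tau_{i-1}-2\xi)_+/\xi\big\}\qquad(v\in X_i).
$$
Open the vertices of $X_i$ with these weights, in a fixed order. A vertex with gain at least $\tau_i$ gets weight 1. So after round $i$, every $v\in X_i$ has $\gamma_v\le\tau_i$.

Take $H$ from (6) for the plan at the start of round $i$. By the previous round, $H$ misses $X_{i-1}$. So $H\cap X_i$ is monochromatic and has at most $M$ elements. It contains every $v$ with $y_v>0$. Thus at most $LM=O(\theta^{-1}k\log^5n)$ atoms are added in all.

At the end, every gain is at most $\tau_L=\theta/k$. If $S$ attains $\mathrm{OPT}_0(\rho_0)$, then
$$
d(u,w)\le d(u,S)+\sum_{v\in S}\big(d(u,w)-d(u,v)\big)_+ .
$$
Integrating against the final plan bounds its cost by $\mathrm{OPT}_0(\rho_0)+\theta R$.

All steps are continuous where $R>0$. The final cost is at most $R$, which gives continuity where $R=0$. ∎

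Start from Lemma 2 with $D=\lceil\log_2n\rceil$ and $p=k-1$. This gives $O(k\log n)$ atoms and $\alpha_0=O(\log^3n)$. Apply Lemma 4 with $\theta=\delta/4$ a total of $T=1+\lceil\log_2\alpha_0\rceil=O(\log n)$ times. The width is $O(\delta^{-1}k\log^6n)$, and the ratio is at most
$$
\frac1{1-\theta}+\theta^T\alpha_0\le1+\delta .
$$
For $\lambda>0$, apply Lemma 3 with $p=k$. ∎

### Proof of Theorem 5

**Lemma 5.** *Let $F$ map $[-1,1]^M$ to nonempty convex sets of $K$-sparse distributions and have closed graph, where $2K<M$. Then there is $x$ with at most $2K$ coordinates in $(-1,1)$ such that $F(x)\cap F(-x)\neq\emptyset$.*

*Proof.* The $2K$-skeleton of the cube is symmetric and $(2K-1)$-connected. So there is an odd continuous map $\chi$ from the sphere $S^{2K}$ into it [18, Proposition 5.3.2]. Let $A$ be a $2K\times|V|$ Vandermonde matrix with distinct nodes. It is injective on $K$-sparse vectors. The sets
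$$
T(y)=AF(\chi(y))-AF(-\chi(y))
$$
are compact and convex, and $T(-y)=-T(y)$. It suffices to find $y$ with $0\in T(y)$.

Suppose there is none. For each $y$, some vector has positive inner product with all of $T(y)$. By the closed graph property, the same vector works near $y$. A partition of unity gives a continuous $h:S^{2K}\to\mathbb R^{2K}$ such that $h(y)$ has positive inner product with all of $T(y)$. The same then holds for $h(y)-h(-y)$. This odd map has no zero, contrary to the Borsuk–Ulam theorem. ∎

Choose $\eta\in(0,1/8)$ with $2(1-8\eta)/(1+13\eta)>\alpha$, and assume $\lambda\le2\eta$. Take an integer $N\ge1/\eta$, and put $b=\lceil2\log_2N\rceil$ and $s=\lceil b\sqrt N/\eta\rceil$.

*The graph.* A *word* is a $b\times s$ array with entries in $\{\pm1,\dots,\pm N\}$. Two rows *match* if they share an entry and no entry of one is the negative of an entry of the other. Two words match if all $b$ pairs of corresponding rows match.

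There are $k$ blocks. Each block has one *site* and $N^2$ *clients* for every word. A client and a site are at distance 1 if they lie in the same block and their words match, and at distance 3 otherwise. All other pairs of distinct vertices are at distance 2. This is a metric, and we use it as the cost on the complete graph. The number of vertices satisfies
$$
\log(|V|/k)=O_\eta\big(\sqrt N\log^3N\big). \tag{7}
$$

*The priors.* For $0\neq y\in[-1,1]^N$, draw a word with independent entries, each equal to $\operatorname{sign}(y_l)\,l$ with probability $|y_l|/\|y\|_1$. Then pick one of its clients uniformly, and call the resulting law $P_y$.

For $x=(x_1,\dots,x_k)\in[-1,1]^{Nk}$, the prior $\rho(x)$ gives mass $1/k$ to each block. In block $i$, a fraction $(1-\eta)\|x_i\|_\infty$ of this mass follows $P_{x_i}$, and the rest is uniform on the block. This prior is continuous in $x$ and has full support.

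Suppose a scheme $\Phi$ has width $K\le\eta Nk/2$. Lemma 5 gives $x$, with at most $2K$ coordinates in $(-1,1)$, and a common output $\nu\in\Phi(\rho(x))\cap\Phi(\rho(-x))$. Call block $i$ *good* if $\|x_i\|_\infty=1$ and the block contains at most $N$ atoms of $\nu$. At most $3K/N\le2\eta k$ blocks are not good.

*The optimum is small.* Draw two independent words for $x_i$ in a good block. They never contain opposite entries. Let $\theta\ge1/N$ be the collision probability of two entries. Let $Y$ count the pairs of equal entries, one from each of two corresponding rows. Then $\mathbb EY=s^2\theta$ and $\operatorname{Var}Y\le s^2\theta+2s^3\theta^{3/2}$. Chebyshev's inequality gives
$$
\Pr[Y=0]\le3\sqrt N/s\le3\eta/b .
$$
So the two words match with probability at least $1-3\eta$, and some fixed site matches at least this much of $P_{x_i}$. Choosing one such site per good block puts mass at least $1-6\eta$ at distance 1. The same holds for $-x$. Therefore
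$$
\mathrm{OPT}_\lambda(\rho(\pm x))\le1+13\eta. \tag{8}
$$

*The common output is far.* For a site $w$ in a good block $i$, let $q_\pm(w)$ be the probability that it matches a client drawn from $P_{\pm x_i}$. A row and its negative cannot both match a given row. So the two matching probabilities for each row have sum at most 1 and product at most $1/4$. Hence $q_+(w)q_-(w)\le4^{-b}$, and
$$
\min\{q_+(w),q_-(w)\}\le N^{-2}. \tag{9}
$$

Call a client *typical for $x$* if it lies in a good block, is not an atom of $\nu$, and is not at distance 1 from an atom $w$ with $q_+(w)\le N^{-2}$. In a good block, each of the at most $N$ atoms excludes $P_{x_i}$-mass at most $N^{-2}$. So typical clients have $\rho(x)$-mass at least $(1-2\eta)(1-\eta)^2\ge1-4\eta$. Define typical clients for $-x$ in the same way, using $q_-$.

Glue two optimal plans to get a random triple $(u,w,u')$ with marginals $\rho(x)$, $\nu$ and $\rho(-x)$. With probability at least $1-8\eta$, the vertex $u$ is typical for $x$ and $u'$ is typical for $-x$. In that event $d(u,w)+d(w,u')\ge4$. Indeed, if $w$ is a client, both distances are 2. If $w$ is a site, then by (9) they are not both 1. Thus
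$$
W(\rho(x),\nu)+W(\rho(-x),\nu)\ge4(1-8\eta).
$$

By (8), the ratio of $\Phi$ is at least $2(1-8\eta)/(1+13\eta)>\alpha$. So $\alpha^*_\lambda(n,k,K)\le\alpha$ forces $K>\eta Nk/2$ whenever $|V|\le n$. By (7), we can take $N=\Omega_\eta\big(\log^2(n/k)/(\log\log(n/k))^6\big)$. ∎

### Proof of Theorem 6

For $h\in(0,\infty)^V$, give the edge $uv$ the cost $h_u+h_v$. These costs form a metric. The function $h$ is 1-Lipschitz in it, and so is each function $h_v\mathbf 1_{\{v\}}$. Sending all mass to a vertex of smallest $h$ shows that
$$
\mathrm{OPT}_\lambda(\rho_0)\le2\langle h,\rho_0\rangle+\lambda/2. \tag{10}
$$

(a) Let the ratio be $\alpha<\infty$. For each prior $\rho_0$, use $h_v=(1+\lambda)/\rho_0(v)$. By (10), every output $\nu$ satisfies
$$
h_v\big(\nu(v)-\rho_0(v)\big)\le W(\rho_0,\nu)\le3n\alpha(1+\lambda).
$$
Hence $\nu(v)\le B\rho_0(v)$ for all $v$, where $B=1+3n\alpha$.

Put $\eta=1/(2nB)$ and $X=\{\rho\in\Delta(V):\rho\ge\eta\mathbf 1\}$. Lemma 1 gives $\rho_0\in X$ and an output $\nu$ for it such that $\rho_0$ minimizes $\langle\cdot\,,\nu\rangle$ over $X$. If $\nu$ had a zero coordinate, this would force $\rho_0(v)=\eta$ at every atom of $\nu$. The total mass of $\nu$ would then be at most $nB\eta=1/2$. So $\nu$ has $n$ atoms.

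(b) Let $X=\{x\in[0,1]^V:x^\top\mathbf 1\le K\}$, and use $h=\Gamma x+\mathbf 1$ with $\Gamma>0$. Lemma 1 with $b(\nu)=-\nu$ gives $x\in X$ and an output $\nu$ such that $x$ maximizes $\langle\cdot\,,\nu\rangle$ over $X$. Since $\nu$ has at most $K$ atoms, $\langle x,\nu\rangle=1$. Therefore
$$
W(\rho_0,\nu)\ge\langle h,\nu-\rho_0\rangle\ge\Gamma(1-K/n),\qquad\mathrm{OPT}_\lambda(\rho_0)\le2\Gamma K/n+2+\lambda/2 .
$$
Letting $\Gamma\to\infty$ gives the lower bound.

For $k=1$, let $\nu$ be uniform on any fixed $K$ vertices, so that $\nu\le(n/K)\rho_0$. Routing all mass through the best single vertex gives $W(\rho_0,\nu)\le(1+n/K)\,\mathrm{OPT}_0(\rho_0)$. Since $\|\nu\|^2\le1$ and $\mathrm{OPT}_\lambda=\mathrm{OPT}_0+\lambda/2$, the ratio is at most $1+n/K$. ∎
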